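# When Do Diffusion Models Preserve Content? Sharp Conversion Guarantees from Speaker Labels Alone

Claude

*Autonomous unpublished manuscript*

## Abstract

The existing guarantee for diffusion-based voice conversion with general mixing and non-parallel data assumes that content and speaker are nearly independent given the learned bottleneck. This assumption involves the unobserved content and is not enforced in training. We remove it for discrete content. With Gaussian speakers, the worst-case conversion error has order $\min\{1,\sqrt x+\Lambda x\}$, where $x$ collects squared score error, speaker leakage and content ambiguity, and $\Lambda$ measures the sensitivity of the score to the speaker. The constants depend on neither the dimensions nor the number of contents. For every bounded content law under bi-Lipschitz mixing, we then determine up to constants the error that can survive perfect training. This gives a necessary and sufficient condition on the content law for disentanglement to imply correct conversion.

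## 1 Introduction

A diffusion voice converter learns to reconstruct an utterance from a bottleneck $\zeta$ and its speaker $G$. At test time it receives a different speaker and should keep the content $Z$. Independence of $\zeta$ and $G$ does not ensure this, because the meaning of a code may change from speaker to speaker.

Theorem 1 of *Can Diffusion Models Disentangle?* (Anonymous), which we call the source theorem, excludes this failure by assuming $I(Z;G\mid\zeta)\le\epsilon_T$. It bounds the conversion error by $O((\epsilon_T+\epsilon_D)^{1/4}+\epsilon_{\rm score})$, where $\epsilon_D$ bounds the speaker leakage. Its proof divides by the smallest content and speaker probabilities. The later paper of the same title (Wang et al., 2025) obtains correct conversion from paired views or from a linear subspace model. For nonlinear mixing with speaker labels alone, it proves disentanglement and leaves content distortion as an obstruction. We ask: *when does a well-trained, disentangled diffusion model have to preserve content?*

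We give three results.

1. For discrete content and arbitrary mixing, the assumption on $I(Z;G\mid\zeta)$ can be dropped. For finite content it becomes a conclusion (Theorem 1).
2. For Gaussian speakers, the resulting error bound is optimal up to universal constants (Theorem 2).
3. For general bounded content, one variational quantity determines the worst error of a perfectly trained model. The assumption can be dropped exactly when this quantity is zero (Theorem 3).

The first result comes from the noise of the sampler. If a code has different meanings in two regions of speaker space, then the sampler outputs uncertain content near the boundary between them. Isoperimetry gives this boundary layer substantial mass, so the training loss detects it.

## 2 Diffusion-based conversion without parallel data

An utterance is $X=\psi(Z,G,\Xi)\in\mathbb R^d$, with $\mathbb E\|X\|^2<\infty$. The content $Z$, the speaker $G\sim\alpha$ in $\mathbb R^m$ and the hidden noise $\Xi$ are independent. A possibly randomized encoder maps $X$ to a code $A$. The speaker embedding $\hat G$ is an estimate of $G$, and may equal $G$. All spaces are standard Borel. We write $N$ for a standard Gaussian variable or vector and $\Phi$ for the Gaussian distribution function.

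The noising process is $dX_t=-X_t\,dt+\sqrt2\,dB_t$ with $X_0=X$ and independent noise. The sampler starts from $X_T$ and runs the reverse SDE with score $s(x,A,g,t)$ down to any fixed time $\tau>0$. We use the standard change of variables (see Montanari, 2023)
$$u=\frac1{e^{2t}-1},\qquad y_u=\frac{X_t}{2\sinh t},\qquad D=e^t\big(x+(1-e^{-2t})s\big).$$
The noising process becomes $y_u=uX+W_u$, with $W$ a Brownian motion. The sampler becomes
$$d\hat y_u=D(\hat y_u,A,g,u)\,du+d\hat W_u,\qquad u_0\le u\le u_1,\qquad \hat y_{u_0}=y_{u_0},\tag{1}$$
where $u_0,u_1$ correspond to $T,\tau$. Differences of scores and denoisers are related by $\|\Delta s\|^2|dt|=\frac12\|\Delta D\|^2|du|$.

The **bottleneck** $\zeta=(A,y_{u_0})$ is everything the sampler receives from the source utterance. We allow $T=\infty$, in which case $u_0=0$ and $\zeta=A$. Let $Q(\cdot\mid\zeta,g)$ be the law of the output $\hat y_{u_1}/u_1$. Its target is $Y=y_{u_1}/u_1=X+u_1^{-1/2}N$.

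Given two independent utterances, the converted speech is $Y^{1\to2}\sim Q(\cdot\mid\zeta^1,\hat G^2)$.

**Definition 1.** Let $q(\cdot\mid z,g)$ be the law of $Y$ given $Z=z$, $G=g$. The *conversion error* is
$$\mathrm{Err}=\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(Y^{1\to2}\mid Z^1,G^1,G^2),\ q(\cdot\mid Z^1,G^2)\big).$$

Semantic matching in the source theorem conditions only on $Z^1=z$. By convexity, its average over $z$ is at most $\mathrm{Err}$. For finite content, its maximum is at most $\mathrm{Err}/\min_zp_Z(z)$.

**Assumption 1.** The denoiser is measurable and satisfies $\|D(y,a,g,u)\|\le C(a,g)(1+\|y\|)$ and
$$\|D(y,a,g,u)-D(y,a,g',u)\|\le\ell(u)\|g-g'\|,\qquad\int_{u_0}^{u_1}\ell(u)^2du\le\Lambda^2 .$$

The growth condition makes (1) well posed in law, and its constant enters no bound. The source theorem already assumes that $s$ is $C_{\rm score}$-Lipschitz in $g$, which allows $\Lambda=C_{\rm score}\sqrt{2T}$.

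Put $V=(Z,G,\hat G,A)$ and define
$$\epsilon_{\rm score}^2=\frac12\int_{u_0}^{u_1}\mathbb E\big\|D(y_u,A,\hat G,u)-\mathbb E[X\mid y_u,V]\big\|^2du .$$
Replacing $\mathbb E[X\mid y_u,V]$ by $X$ gives the time-integrated training loss $L_{\rm cmatch}$. By orthogonality, $\epsilon_{\rm score}^2\le L_{\rm cmatch}$. Finally, set
$$\epsilon_G^2=\mathbb E\|\hat G-G\|^2,\quad \epsilon_0=\Big(\epsilon_{\rm score}+\frac{\Lambda\epsilon_G}{\sqrt2}\Big)^2,\quad\epsilon_D=I(\zeta;G),\quad\epsilon=\epsilon_0+\epsilon_D .$$

### 2.1 General mixing

The speaker law enters through one constant.

**Definition 2.** $K=K(\alpha,\Lambda)\in[1,\infty]$ is the least constant such that
$$\bar p(1-\bar p)\le K\int p(1-p)\,d\alpha,\qquad \bar p=\int p\,d\alpha,$$
whenever $p=\Phi\circ F$ with $F:\mathbb R^m\to\mathbb R$ $\Lambda$-Lipschitz.

For countable content, let $\eta=\min_{\hat z}\Pr[\hat z(Y)\ne Z]$ be the Bayes error of reading the content from real speech. It is a property of the data. The learner does not need the optimal reader $\hat z$.

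**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) For every content law, with $\epsilon_T=I(Z;G\mid\zeta)$,*
$$\mathrm{Err}\le2\sqrt{\epsilon+\epsilon_T}.$$

*(b) If $Z$ takes countably many values, then with no assumption on $\epsilon_T$,*
$$\mathrm{Err}\le2\sqrt\epsilon+14K(\epsilon+\eta).$$

*(c) Suppose $Z$ takes $n$ values and $I(\zeta;X)\le H(Z)+\epsilon_Z$. Let $\mathrm{Fano}(x)=x\log(en/x)$ on $[0,1]$, extended as a constant for $x\ge1$. Then*
$$\epsilon_D\le\epsilon_Z+\mathrm{Fano}(2\epsilon_0+2\eta),\qquad \epsilon_T\le\mathrm{Fano}\big(14K(\epsilon+\eta)\big).$$

**Proposition 1.** *The constant $K$ has the following bounds.*

*(i) For $\alpha=\mathcal N(0,I_m)$ and every $m$,*
$$K=\frac{\pi}{2\arccos\frac{\Lambda^2}{1+\Lambda^2}}\le1.12\sqrt{1+\Lambda^2}.$$

*(ii) Suppose $\alpha$ has a density and $\int|h-\mathrm{med}\,h|\,d\alpha\le C_\alpha\int\|\nabla h\|\,d\alpha$ for all Lipschitz $h$. Then $K\le7(1+2C_\alpha\Lambda)$.*

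*(iii) If the support of $\alpha$ has diameter $R$, then $K\le1/\Phi(-\Lambda R)$.*

**Remark 1.** Part (a) improves the exponent $1/4$ to $1/2$ by a routine argument. The main advance is (b). The hypothesis of (c) follows from the bottleneck condition $I(\zeta;X)\le I(Z;X)+\epsilon_Z$ of the source theorem. No part needs that theorem's loss on generated trajectories or its smoothness assumption on the true score.

**Remark 2.** By (iii), $K$ is finite under the bounded-support assumption of the source theorem. For isotropic log-concave speakers, (ii) holds with $C_\alpha=O(\sqrt{\log(m+1)})$ (Klartag, 2023). Isolated speakers can make $K$ exponentially large: for $\alpha$ uniform on $\{\pm1\}$, the choice $F(g)=\Lambda g$ gives $K\ge1/(4\Phi(-\Lambda))$.

**Remark 3.** Since $\mathrm{Err}$ conditions on both speakers, drawing test speakers from $\beta\le b\alpha$ multiplies it by at most $b^2$.

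Both terms in Theorem 1(b) are needed.

**Theorem 2.** *Let $\alpha=\mathcal N(0,I_m)$, $\Lambda\ge2$ and $0<x\le1$. Consider all models with countable content and all converters satisfying Assumption 1 and $\epsilon+\eta\le x$. Then, up to universal constants,*
$$\sup\mathrm{Err}\asymp\min\{1,\sqrt x+\Lambda x\}.$$
*The lower bound holds already for binary content with $\epsilon_D=\epsilon_G=\epsilon_Z=0$.*

Theorem 1 also gives a guarantee for every near-minimizer of an information-regularized loss of the type used by Wang et al. (2025).

**Corollary 1.** *Let $X=f(Z,G)+\delta N$, with $Z$ finite and $\hat G=G\sim\mathcal N(0,I_m)$. Suppose each $f(z,\cdot)$ is $B$-Lipschitz and the sets $f(z,\mathbb R^m)$ are at positive distance from one another. Take $u_0=0$ and $u_1=1/\delta$. Consider*
$$L_{\rm cmatch}+\big(I(A;X)-H(Z)\big)_+$$
*over all encoders and all denoisers satisfying Assumption 1 with $\ell\equiv B$. As $\delta\to0$ with the model otherwise fixed, every pair within $\delta$ of the infimum satisfies*
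$$I(\zeta;G)=O(\delta\log(1/\delta)),\qquad\mathrm{Err}=O(\sqrt\delta\log(1/\delta)).$$

Up to a logarithm, this is the rate in $\delta$ that Wang et al. obtain for continuous content from paired views. Here the content is finite and no pairs are used.

### 2.2 General content

We now allow any content law $\mu$ on the closed unit ball of $\mathbb R^k$. Let $\hat G=G\sim\mathcal N(0,I_m)$ and $X=f(Z,G)$, where $f:\mathbb R^{k+m}\to\mathbb R^d$ is $B$-bi-Lipschitz. This includes linear subspace mixing. Take $u_0=0$, and normalize $u_1=1$ by rescaling $X$. We measure the error of each individual code:
$$\mathrm{Err}^+=\mathbb E\,d_{\rm TV}\big(Q(\cdot\mid\zeta^1,G^2),\ q(\cdot\mid Z^1,G^2)\big)\ \ge\ \mathrm{Err}.$$
Let $\omega(x)$ be the supremum of $\mathrm{Err}^+$ over converters satisfying Assumption 1 and $\epsilon\le x$.

**Definition 3.** The *mobility* of $\mu$ is
$$\kappa_\mu(\Lambda)=\max_{1\le i\le k}\ \inf_{\varphi\in C_c^\infty(\mathbb R^k)}\int\big(|z_i-\varphi(z)|+\Lambda\|\nabla\varphi(z)\|\big)\,d\mu(z).$$

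Mobility is small when each coordinate can be approximated by a function that varies only where $\mu$ has little mass. Whether it vanishes does not depend on $\Lambda>0$.

**Theorem 3.** *There are $c,C>0$, depending only on $k$ and $B$, such that for every $\mu$ and every $\Lambda\ge2B$,*
$$c\,\kappa_\mu(\Lambda)\le\omega(0)\le\lim_{x\downarrow0}\omega(x)\le C\,\kappa_\mu(\Lambda).$$
*If $\kappa_\mu(\Lambda)>0$, some converter with zero training loss and $I(\zeta;G)=0$ fails semantic matching even when one conditions only on $Z^1$. Hence $\epsilon\to0$ forces $\mathrm{Err}\to0$ if and only if $\kappa_\mu(\Lambda)=0$.*

**Remark 4.** Mobility vanishes if every coordinate marginal of $\mu$ is singular with respect to Lebesgue measure. This covers all atomic laws and all laws carried by a set of zero length. It also vanishes if the support is totally disconnected. It is positive if $\mu$ dominates a positive multiple of Lebesgue measure on some ball. Appendix E.3 verifies these claims.

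## 3 Related works

**Guarantees for conversion.** The source theorem and Wang et al. (2025) are the closest results. Both give a failure example in which a Gaussian content is multiplied by the sign of the speaker. Our proof of Theorem 2 adapts that sign flip to Lipschitz scores. The entropy count in Theorem 1(c) follows AutoVC (Qian et al., 2019). Shaham et al. (2022) and Svirsky et al. (2025) analyze deterministic autoencoders under independence constraints.

**Identifiability.** Measure-preserving maps are a known obstruction to identifying latent variables (Locatello et al., 2019; Xi & Bloem-Reddy, 2023). Recent work obtains identifiability from variation across domains (Shrestha & Fu, 2025), differential independence (Timilsina et al., 2026), or structural conditions together with an aligned sample (Shrestha et al., 2026). Theorem 3 measures the size of the obstruction for each content law when the decoder is constrained only by its sensitivity to the speaker.

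**Stability and isoperimetry.** Lemma 1 below is the usual Girsanov estimate (Chen et al., 2023). Lemma 2 is a continuous-time form of Gaussian privacy composition (Dong et al., 2022) and of the randomized-smoothing certificate (Cohen et al., 2019). Bertazzi et al. (2025) also use Girsanov's theorem for privacy. Salmona et al. (2022) use Gaussian isoperimetry to show that Lipschitz generators put mass between modes. Wei et al. (2021) use expansion to turn local label consistency into global consistency. We apply these ideas to speaker space, one code at a time. Mobility is built from total variation with respect to a measure, whose duality with bounded vector fields is classical (Bellettini et al., 1999).

## 4 Conclusion

For discrete content and a well-connected speaker law, accurate scores and a narrow bottleneck force correct conversion. The rate is optimal for Gaussian speakers. In the bi-Lipschitz model, disentanglement implies correct conversion exactly for content laws of zero mobility. These results concern population losses and the continuous-time sampler. They do not address finite samples or the convergence of training.

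# Appendix

## A Proof of Theorem 1

### A.1 Two lemmas

Let $P$ be the law of $(Z,G,\zeta,Y)$ for a real utterance.

**Lemma 1.** $\mathbb E\,\mathrm{KL}\big(P_{Y\mid Z,G,\zeta}\,\|\,Q(\cdot\mid\zeta,G)\big)\le\epsilon_0$.

*Proof.* Given $V$, the value $y_u$ is a sufficient statistic for $X$ in the path up to time $u$. By the innovation theorem, conditionally on $V$ and $y_{u_0}$, the process $y$ has drift $\mathbb E[X\mid y_u,V]$ and unit diffusion coefficient. By Girsanov's formula (for both results see Liptser & Shiryaev, 2001, Chapter 7), the expected divergence of its path law from that of (1) with $g=G$ is at most
$$\frac12\int_{u_0}^{u_1}\mathbb E\|D(y_u,A,G,u)-\mathbb E[X\mid y_u,V]\|^2du .$$
Minkowski's inequality and Assumption 1 bound this by $\epsilon_0$. Pass to the endpoint by data processing, and average out $\hat G$ by convexity. ∎

**Lemma 2.** *Fix $\zeta$ and a Borel set $E$. The function $p(g)=Q(E\mid\zeta,g)$ is identically $0$, identically $1$, or equal to $\Phi\circ F$ with $F$ $\Lambda$-Lipschitz. In particular,*
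$$d_{\rm TV}\big(Q(\cdot\mid\zeta,g),Q(\cdot\mid\zeta,g')\big)\le\Lambda\|g-g'\|/\sqrt{2\pi}.$$

*Proof.* Put $r=\Lambda\|g-g'\|$. The path law with speaker $g'$ has density $\exp(M-\langle M\rangle/2)$ with respect to the path law with speaker $g$. Here $M$ is the stochastic integral of the difference of drifts, so $\langle M\rangle\le r^2$. The two laws are equivalent, which settles the values $0$ and $1$.

Under the law with speaker $g$, adjoin an independent $N$ and set $U=M+\sqrt{r^2-\langle M\rangle}\,N$. Novikov's criterion gives, for every real $\lambda$,
$$\mathbb Ee^{\lambda U}=e^{\lambda^2r^2/2}\,\mathbb Ee^{\lambda M-\lambda^2\langle M\rangle/2}=e^{\lambda^2r^2/2}.$$
Thus $U\sim\mathcal N(0,r^2)$. The conditional expectation of $e^{U-r^2/2}$ given the path is the density above, so
$$p(g')=\mathbb E\big[\mathbf 1\{\text{output}\in E\}\,e^{U-r^2/2}\big].$$
Among events of probability $p(g)$, an upper tail of $U$ maximizes this expectation. Therefore $p(g')\le\Phi(\Phi^{-1}(p(g))+r)$. Exchanging $g$ and $g'$ gives the first claim. The second follows from $\Phi'\le1/\sqrt{2\pi}$. ∎

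We also need a change-of-measure inequality. Let $P_1,P_2$ have densities $p_1,p_2$, and let $0\le h\le1$. We have $p_1\le2p_2+2(\sqrt{p_1}-\sqrt{p_2})^2$, and $\int(\sqrt{p_1}-\sqrt{p_2})^2$ is at most either KL divergence. Hence
$$\mathbb E_{P_1}h\le2\,\mathbb E_{P_2}h+2\min\{\mathrm{KL}(P_1\|P_2),\mathrm{KL}(P_2\|P_1)\}.\tag2$$

### A.2 Main proof

Write $(Z,G,\zeta)$ for the source variables and $G'$ for the target speaker. Draw $Y'\sim Q(\cdot\mid\zeta,G')$, and let $\Pi$ be the law of $(Z,G,G',Y')$. Let $\Pi^*$ be the ideal law, under which $(Z,G',Y')\sim P_{Z,G,Y}$ and $G\sim\alpha$ is independent of this triple. The two laws have the same $(Z,G,G')$ marginal.

By Lemma 2, using the estimated target embedding costs at most $\Lambda\epsilon_G/\sqrt{2\pi}\le\sqrt{\epsilon/\pi}$. Therefore
$$\mathrm{Err}\le d_{\rm TV}(\Pi,\Pi^*)+\sqrt{\epsilon/\pi}.\tag3$$

**Part (a).** The chain rule gives $I(Z,\zeta;G)=\epsilon_D+\epsilon_T$. By Pinsker's inequality, replacing $G$ in $\Pi$ by an independent copy costs at most $\sqrt{(\epsilon_D+\epsilon_T)/2}$. By Lemma 1,
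$$\mathrm{KL}\big(P\,\|\,\mathrm{Law}(Z,G',\zeta,Y')\big)\le I(Z,\zeta;G)+\epsilon_0=\epsilon+\epsilon_T .$$
A second use of Pinsker's inequality gives $d_{\rm TV}(\Pi,\Pi^*)\le\sqrt{2(\epsilon+\epsilon_T)}$. Now use (3) and $\sqrt2+\pi^{-1/2}<2$.

**Part (b).** Let $\tilde P$ be the law of $(\zeta,G',Y')$, viewed as a second law for the coordinates $(\zeta,G,Y)$. Lemma 1 and convexity give
$$\mathrm{KL}(P_{\zeta,G,Y}\|\tilde P)\le\epsilon_D+\epsilon_0=\epsilon.\tag4$$
Let $\hat z$ attain the Bayes error $\eta$. Define
$$p_z(\zeta,g)=Q(\hat z=z\mid\zeta,g),\qquad\bar p_z(\zeta)=\int p_z(\zeta,g)\,d\alpha(g),$$
and
$$b_{\rm in}=\mathbb E_{\tilde P}[1-p_{\hat z(Y)}(\zeta,G)]=\mathbb E\sum_z\int p_z(1-p_z)\,d\alpha,$$
$$b_{\rm out}=\mathbb E_{\tilde P}[1-\bar p_{\hat z(Y)}(\zeta)]=\mathbb E\sum_z\bar p_z(1-\bar p_z).$$
These are the probabilities that two decodings of one code differ in content, with the same speaker and with independent speakers respectively. By Lemma 2, Definition 2 applies to each $p_z(\zeta,\cdot)$, the identically $0$ and $1$ cases being trivial. Summing over $z$ and averaging over $\zeta$ gives
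$$b_{\rm out}\le K\,b_{\rm in}.\tag5$$

Apply (2) and Lemma 1 to the event $\hat z(Y)\ne Z$. The content error in reconstruction satisfies
$$e_{\rm rec}:=\mathbb E_P[1-p_Z(\zeta,G)]\le2\eta+2\epsilon_0.\tag6$$
Replacing $Z$ by $\hat z(Y)$ under $P$ costs at most $\eta$. So (2) and (4) give
$$b_{\rm in}\le2(e_{\rm rec}+\eta)+2\epsilon\le6(\eta+\epsilon).$$
The same two steps in the other direction, followed by (5), bound the content error in conversion:
$$e_{\rm conv}:=\Pr[\hat z(Y')\ne Z]=\mathbb E_P[1-\bar p_Z(\zeta)]\le\eta+2b_{\rm out}+2\epsilon\le\eta+2\epsilon+12K(\eta+\epsilon).$$
Since $K\ge1$,
$$e_{\rm conv}+\eta\le14K(\eta+\epsilon).\tag7$$

Now replace the coordinate $Z$ by $\hat z(Y')$ in both $\Pi$ and $\Pi^*$. This moves them by at most $e_{\rm conv}$ and $\eta$ in total variation. The distance between the resulting laws equals the distance between their $(G,G',Y')$ marginals. Making $G$ independent of $\zeta$ costs at most $\sqrt{\epsilon_D/2}$. By (4), the law of $(G',Y')$ is within $\sqrt{\epsilon/2}$ of $P_{G,Y}$. Hence
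$$d_{\rm TV}(\Pi,\Pi^*)\le\sqrt{2\epsilon}+14K(\eta+\epsilon),$$
and (3) proves (b).

**Part (c).** The Markov chain $(Z,G)-X-\zeta$ and the independence of $Z$ and $G$ give
$$H(Z)+\epsilon_Z\ge I(\zeta;Z,G)=\epsilon_D+H(Z)-H(Z\mid\zeta,G).$$
Running the sampler and applying $\hat z$ predicts $Z$ from $(\zeta,G)$ with error $e_{\rm rec}$. Fano's inequality and (6) give the bound on $\epsilon_D$. Likewise, $\hat z(Y')$ is a randomized predictor of $Z$ from $\zeta$ alone. Thus $\epsilon_T\le H(Z\mid\zeta)\le\mathrm{Fano}(e_{\rm conv})$, and (7) applies. ∎

## B Proof of Proposition 1

**(i)** The case $\Lambda=0$ is immediate, so let $\Lambda>0$. Given $F$, choose $a$ so that $p_\circ=\Phi(a+\Lambda N)$ has mean $\bar p$. Let $H$ and $H_\circ$ be the distribution functions of $F(G)$ and $a+\Lambda N$.

Gaussian isoperimetry (Borell, 1975) says that the $r$-neighborhood of a set of measure $\Phi(v)$ has measure at least $\Phi(v+r)$. Therefore
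$$H(t+\Lambda r)\ge\Phi(\Phi^{-1}(H(t))+r)\qquad(r\ge0),$$
and $H_\circ$ satisfies this with equality. Once $H(t)\ge H_\circ(t)$, the same holds at all larger $t$. So $H-H_\circ$ is nonpositive before some $t_*\in[-\infty,\infty]$ and nonnegative after it. Equality of the means gives $\int(H-H_\circ)\,d\Phi=0$. Hence
$$\mathbb Ep^2-\mathbb Ep_\circ^2=-2\int(\Phi(t)-\Phi(t_*))(H(t)-H_\circ(t))\,d\Phi(t)\le0,$$
and $\mathbb Ep(1-p)\ge\mathbb Ep_\circ(1-p_\circ)$.

Let $N_1,N_2$ be further independent standard normals. Put $U_j=(N_j-\Lambda N)/\sqrt{1+\Lambda^2}$ and $b=a/\sqrt{1+\Lambda^2}$. The $U_j$ are standard normals with correlation $\cos\theta=\Lambda^2/(1+\Lambda^2)$, and $\bar p=\Phi(b)$. Plackett's (1954) identity for correlation $\rho$ reads
$$\partial_\rho\Pr[U_1\le b,U_2\le b]=\frac{e^{-b^2/(1+\rho)}}{2\pi\sqrt{1-\rho^2}}.$$
Integrating it from $\cos\theta$ to $1$ gives
$$\mathbb Ep_\circ(1-p_\circ)=\Pr[U_1\le b<U_2]=\frac1{2\pi}\int_0^\theta e^{-b^2/(1+\cos v)}\,dv .$$
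The integrand is nonincreasing on $[0,\pi/2]$. With upper limit $\pi/2$, which corresponds to independence, the right side equals $\bar p(1-\bar p)$. Thus $\mathbb Ep(1-p)\ge(2\theta/\pi)\,\bar p(1-\bar p)$, with equality for $F(g)=\Lambda g_1$. This proves $K=\pi/(2\theta)$. The numerical bound follows from $\theta^2/2\ge1-\cos\theta=1/(1+\Lambda^2)$.

**(ii)** Replacing $F$ by $-F$ if necessary, assume $\alpha(F\le0)\ge1/2$. Then $h=\min\{1,F_+\}$ has median $0$, so
$$\alpha(F\ge1)\le\int h\,d\alpha\le C_\alpha\Lambda\,\alpha(0<F<1)\le2C_\alpha\Lambda\int_{F<1}p\,d\alpha .$$
Hence $\bar p\le(1+2C_\alpha\Lambda)\int_{F<1}p\,d\alpha$. On $\{F<1\}$ we have $1-p\ge\Phi(-1)>1/7$, which gives the claim.

**(iii)** After a sign change, $F\le0$ somewhere on the support. Then $1-p\ge\Phi(-\Lambda R)$ on the support, so $\int p(1-p)\,d\alpha\ge\Phi(-\Lambda R)\,\bar p$. ∎

## C Proof of Theorem 2

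The upper bound follows from Theorem 1(b) and Proposition 1(i).

For the lower bound, take $u_0=0$, $u_1=1$ and $\hat G=G$. Let $Z$ be uniform on $\{\pm1\}$ and $X=(RZ,G)$. Then $\eta=\Phi(-R)$, and we let $R\to\infty$. The last $m$ coordinates of the denoiser will always equal $g$.

**The term $\sqrt x$.** Take $A=Z$, and let the first coordinate of the denoiser be $RA+\sqrt x$. Then $\epsilon=x/2$ and $\mathrm{Err}=2\Phi(\sqrt x/2)-1\ge\sqrt x/3$.

**The term $\Lambda x$.** Let $J\sim\mathrm{Bernoulli}(\theta)$ be an independent coin. Use the code $A=(J,S)$, where $S=Z$ if $J=0$ and $S=Z\operatorname{sgn}G_1$ if $J=1$. Then $A$ is independent of $G$, and $I(A;X)=\log2=H(Z)$.

Rescale the first coordinate of the process by $v=R^2u$ and $w_v=Ry_{u,1}$. In the noising process, $w_v=vZ+W_v$ for a standard Brownian motion $W$. Let the first coordinate of the denoiser be $Rb$, where
$$b=S\ \text{ if }J=0,\qquad b=\operatorname{clip}_{[-1,1]}\Big(w+\frac{\Lambda Sg_1}{2(1+v)}\Big)\ \text{ if }J=1 .$$
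Assumption 1 holds because $1+\frac{\Lambda^2}4\int_0^\infty(1+v)^{-2}dv\le\Lambda^2$.

We have $\epsilon=\frac12\int_0^{R^2}\mathbb E(b-Z)^2dv$. By symmetry, consider $J=1$ and $Z=1$. In training $SG_1=|G_1|$, so $b\ne1$ only if
$$|G_1|<\frac{2(1+v)}\Lambda(1-v-W_v)_+ .$$
Use $(b-1)^2\le4$, $\Pr[|G_1|<r]\le r$ and $\mathbb E(1-v-W_v)_+\le\mathbb Ee^{1-v-W_v}=e^{1-v/2}$. Uniformly in $R$,
$$\epsilon\le\frac{4\theta}\Lambda\int_0^\infty(1+v)e^{1-v/2}dv=\frac{24e\,\theta}\Lambda .$$
Choose $\theta=\min\{1,\Lambda x/(48e)\}$. Then $\epsilon+\eta\le x$ for large $R$.

Given $J=1$, the code is independent of $Z$, and so is the converted speech. The first output coordinate therefore has the wrong sign with probability at least $\theta/2$. For real speech this probability is $\eta$. Hence $\mathrm{Err}\ge\theta/2-\eta$. Taking the better of the two constructions proves the theorem. ∎

**The factor $\Lambda$ is also needed in front of $\eta$.** Let $\lambda=\sqrt{\Lambda^2-1}$ and
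$$X=(\lambda Z|G_1|,G),\qquad A=Z\operatorname{sgn}G_1,\qquad D=(\lambda Ag_1,g).$$
Then $\epsilon=0$. The sign of $Y_1$ misreads $Z$ with probability $\pi^{-1}\arctan(1/\lambda)$, so $\eta\le1/(\pi\lambda)$. The converted speech is independent of $Z$, so $\mathrm{Err}\ge1/2-1/(\pi\lambda)$.

## D Proof of Corollary 1

Let $\Delta>0$ be the least distance between the sets $f(z,\mathbb R^m)$. As a reference solution, let $A_\circ$ be the index of the set nearest to $X$, and let $D=f(A_\circ,g)$. Then
$$\Pr[A_\circ\ne Z]\le\Pr[\delta\|N\|\ge\Delta/2]=e^{-\Omega(1/\delta^2)}.$$
All moments of $\max_z\|f(z,G)\|$ are finite. Cauchy–Schwarz therefore gives $\mathbb E\|X-f(A_\circ,G)\|^2=O(\delta^2)$, so $L_{\rm cmatch}=O(\delta)$. Fano's inequality gives $I(A_\circ;X)\le H(Z)+H(A_\circ\mid Z)\le H(Z)+O(\delta)$.

The infimum is thus $O(\delta)$. Every near-minimizer has $\epsilon_0=O(\delta)$ and $\epsilon_Z=O(\delta)$. Applying the nearest-set rule to $Y$ shows $\eta=e^{-\Omega(1/\delta)}$. Theorem 1(c) now gives $\epsilon_D=O(\delta\log(1/\delta))$. Since $\Lambda=B/\sqrt\delta$, Proposition 1(i) gives $K=O(\delta^{-1/2})$, and Theorem 1(b) finishes the proof. ∎

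## E Proof of Theorem 3

In this appendix $\lesssim$ hides constants depending only on $k$ and $B\ge1$. Write $q_{z,g}=\mathcal N(f(z,g),I)$. Two unit Gaussians whose means are at distance $r$ have total variation distance $2\Phi(r/2)-1$, which lies between $\min\{1,r\}/3$ and $r/2$. Thus
$$d_{\rm TV}(q_{z,g},q_{z',g})\le B\|z-z'\|,\qquad\|z-z'\|\le6B\,d_{\rm TV}(q_{z,g},q_{z',g'}).\tag8$$
The first inequality holds for all $z,z'$. The second holds for $z,z'$ in the unit ball.

### E.1 Upper bound

We first assign a content to every output law. For a probability measure $\nu$ on $\mathbb R^d$, define
$$\mathcal C_i(\nu)=\operatorname{clip}_{[-1,1]}\inf_{\|z\|\le1,\ g}\big\{z_i+6B\,d_{\rm TV}(\nu,q_{z,g})\big\},\qquad1\le i\le k .$$
The infimum may be taken over a countable dense set, so it is measurable. Each $\mathcal C_i$ is $6B$-Lipschitz in total variation. By (8), $\mathcal C_i(q_{z,g})=z_i$ for $\|z\|\le1$. Put $F(\zeta,g)=\mathcal C(Q(\cdot\mid\zeta,g))\in[-1,1]^k$. By Lemma 2, $F(\zeta,\cdot)$ has Lipschitz constant $\lesssim\Lambda$.

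Suppose $\epsilon\le x$. Here $P_{Y\mid Z,G,\zeta}=q_{Z,G}$. Lemma 1 and Pinsker's inequality give $\mathbb E\,d_{\rm TV}(Q(\cdot\mid\zeta,G),q_{Z,G})\le\sqrt x$. Consequently,
$$\mathbb E\|F(\zeta,G)-Z\|\lesssim\sqrt x,\qquad\mathbb E\,d_{\rm TV}\big(Q(\cdot\mid\zeta,G),q_{F(\zeta,G),G}\big)\lesssim\sqrt x.\tag9$$

Let $G',G''$ be fresh independent speakers. The laws of $(\zeta,G)$ and $(\zeta,G')$ are within $\sqrt x$ in total variation. So the second bound in (9) also holds with $G'$ in place of $G$. Using (8), (9) and the boundedness of $F$,
$$\mathrm{Err}^+\lesssim\sqrt x+\mathbb E\|F(\zeta,G')-F(\zeta,G)\|\lesssim\sqrt x+\mathbb E\|F(\zeta,G')-F(\zeta,G'')\|.\tag{10}$$
Let $\tilde\mu$ be the law of $F(\zeta,G')$. The same facts show that, for Lipschitz $h$ on $[-1,1]^k$,
$$\Big|\int h\,d\tilde\mu-\int h\,d\mu\Big|\lesssim(\|h\|_\infty+\operatorname{Lip}h)\sqrt x.\tag{11}$$

Pisier's (1986) inequality states that $\mathbb E|h(G')-h(G'')|\le\sqrt{\pi/2}\,\mathbb E\|\nabla h(G')\|$ for Lipschitz $h$ on $\mathbb R^m$. Fix $\varphi\in C_c^\infty(\mathbb R^k)$ and apply it to $\varphi\circ F(\zeta,\cdot)$, conditionally on $\zeta$. This gives
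$$\begin{aligned}\mathbb E|F_i(\zeta,G')-F_i(\zeta,G'')|&\le2\int|z_i-\varphi|\,d\tilde\mu+\mathbb E|\varphi(F(\zeta,G'))-\varphi(F(\zeta,G''))|\\&\lesssim\int\big(|z_i-\varphi|+\Lambda\|\nabla\varphi\|\big)\,d\tilde\mu .\end{aligned}$$
The last integrand is Lipschitz. By (11), its integral tends to the integral against $\mu$ as $x\to0$, uniformly over converters. Take this limit, then the infimum over $\varphi$ for each $i$, and sum over $i$ in (10). We obtain $\lim_{x\downarrow0}\omega(x)\lesssim\kappa_\mu(\Lambda)$.

### E.2 Lower bound

We build a random curve whose position has law $\mu$ at every time, and use that curve as the code.

**A flow from duality.** Let $L=\Lambda/(4B)$, and choose the coordinate $i$ that attains $\kappa_\mu(\Lambda)$. Equip $L^1(\mu)\times L^1(\mu;\mathbb R^k)$ with the sum norm. Let $\kappa'$ be the distance from $(z_i,0)$ to the subspace $\{(\varphi,L\nabla\varphi):\varphi\in C_c^\infty\}$. Then $\kappa'\ge\kappa_\mu(\Lambda)/(4B)$. The Hahn–Banach theorem gives Borel functions $w,v$ with $|w|\le1$ and $\|v\|\le1$ such that
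$$\int z_iw\,d\mu=\kappa',\qquad\int\varphi w\,d\mu=L\int v\cdot\nabla\varphi\,d\mu\quad(\varphi\in C_c^\infty).\tag{12}$$
Taking $\varphi=1$ near the unit ball shows $\int w\,d\mu=0$. So $\mu_t=(1+tw)\mu$ is a probability measure for $|t|\le1/2$. By (12), in the sense of distributions,
$$\partial_t\mu_t+\operatorname{div}(b_t\mu_t)=0,\qquad b_t=\frac{Lv}{1+tw},\qquad\|b_t\|\le2L .$$

We use the superposition principle (Ambrosio et al., 2008, Theorem 8.2.1). It implies that a weakly continuous family of probability measures solving this equation, with a bounded Borel velocity, is the family of marginals of a random absolutely continuous curve $\Gamma$ with $\dot\Gamma_t=b_t(\Gamma_t)$ for almost every $t$. Our $\Gamma$ is therefore $2L$-Lipschitz, and by (12),
$$\mathbb E[(\Gamma_t-\Gamma_{t'})_i]=(t-t')\kappa'.\tag{13}$$

**The converter.** Let $S$ be an independent uniform sign, and put $A(t)=\Gamma_{St}$. For every $t$, the law of $A(t)$ is $(\mu_t+\mu_{-t})/2=\mu$. Draw $G$ independently of $(\Gamma,S)$, and set
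$$t(g)=\operatorname{clip}_{[-1/2,1/2]}(g_1),\qquad Z=A(t(G)).$$
Then $(Z,G)\sim\mu\otimes\alpha$, so $X=f(Z,G)$ has the prescribed law. Define the encoder as the conditional law of $A$ given $X$. Since $f$ is injective, this encoder reproduces the joint law of $(Z,G,A)$. Define
$$D(y,A,g,u)=f(A(t(g)),g).$$
Its Lipschitz constant in $g$ is at most $B(2L+1)\le\Lambda$. In training $D=X$, so $L_{\rm cmatch}=0$. Also $I(A;G)=0$.

**Its error.** With target speaker $G'$, the output law is $q_{Z',G'}$, where $Z'=A(t(G'))\sim\mu$. Apply (8), then condition on $(S,G,G')$ and use (13):
$$6B\,\mathrm{Err}^+\ge\mathbb E|Z'_i-Z_i|\ge\kappa'\,\mathbb E|t(G')-t(G)|.$$
The last expectation is a positive universal constant. Hence $\omega(0)\gtrsim\kappa_\mu(\Lambda)$.

Finally, suppose $\kappa_\mu(\Lambda)>0$, so that $\Pr[Z'\ne Z]>0$. For a set of $z$ of positive $\mu$-measure, the law of $f(Z',G')$ given $Z=z$ is not carried by $f(z,\mathbb R^m)$. It therefore differs from the law of $f(z,G)$. Convolution with a Gaussian is injective on probability measures. So the laws of converted and real speech given $Z=z$ differ for these $z$, and $\mathrm{Err}>0$. ∎

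### E.3 Verification of Remark 4

*Singular marginals.* Fix $\gamma>0$. If the $i$-th marginal is singular, some compact Lebesgue-null set $E$ carries at least $1-\gamma$ of its mass. Choose a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=1$ on $E$ and $\int\chi\le\gamma$. Let $\varphi(z)=\int_0^{z_i}(1-\chi)$ near the unit ball. The integral in Definition 3 is then at most $(1+\Lambda)\gamma$.

*Totally disconnected support.* Such a compact set splits into finitely many disjoint compact pieces of diameter at most $\gamma$. Take $\varphi$ constant near each piece, equal to one of the values of $z_i$ there. The integral is at most $\gamma$.

*Density bounded below on a ball.* Zero mobility would give $\varphi_j\to z_1$ and $\nabla\varphi_j\to0$ in $L^1$ of that ball. The distributional gradient of $z_1$ would then vanish there, which is false. ∎
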